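\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[framemethod=TikZ]{mdframed}
\mdfdefinestyle{callout}{linewidth=1pt,backgroundcolor=black!10}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\ones}{\mathbf{1}}

\begin{document}
\title{Overlapping Covariance Intersection:\\The Price of Knowing Only Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Overlapping covariance intersection (OCI) fuses estimates using upper bounds on overlapping blocks of a covariance matrix. Earlier methods for partially known correlation use the exact values of those blocks. This paper asks how much linear fusion loses when the true values of principal blocks are treated only as bounds. Disjoint blocks lose nothing, but overlapping blocks can. We study sliding patterns, whose blocks have equal size and are connected by exchanging one coordinate at a time. For these patterns, we prove that zero loss forces the information matrices of the blocks to satisfy every linear relation among their incidence vectors. A sliding pattern is therefore lossless either for every covariance or for almost none, and windows of length at least three around a longer ring are never lossless. For bounds on pairs of scalar errors along the edges of a connected graph, we give a complete answer: there is no loss exactly when the graph is bipartite and only its bridges carry correlation. In that setting, we also determine the worst-case loss on every graph, up to universal constants, from a Lov\'asz number, the fractional arboricity, and a lower bound on the eigenvalues of the correlation matrix.
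\end{abstract}

\section{Introduction}

Agents in a large network cannot track all the correlations between their estimation errors. Covariance intersection (CI) deals with this by designing the fusion gain against every joint covariance that the available information allows \cite{JU}. When some cross-correlations are known exactly, partitioned CI (PCI) uses them to shrink the admissible set \cite{PB,AS}.

Pedroso, Batista, and Heemels recently proposed overlapping CI (OCI) \cite{OCI}. In OCI, several sources each supply an upper bound on a block of the joint covariance, and the blocks may overlap. One advantage they claim over PCI is that bounds suffice where PCI needs exact values. Their paper does not examine what this weaker requirement costs.

\begin{mdframed}[style=callout]
Suppose that every source reports the \emph{true} value of its block. When can a fusion node that treats the reports as \emph{bounds} do as well as one that knows them to be \emph{exact}? When it cannot, how much does it lose?
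\end{mdframed}

The question does not arise in basic CI. There the blocks are disjoint, so adding independent noise to each block raises any admissible covariance until it meets all the bounds. With overlaps, the noise added to one block also enters its neighbors.

\subsection{Motivating Example}\label{sec:example}

Consider $m$ vehicles on a ring, each holding an unbiased estimate of the same scalar. Each pair of adjacent vehicles reports the covariance $I_2$, and other noise is negligible.

If the reports are bounds, the joint covariance $\frac12\ones\ones^\top$ is admissible. The best guaranteed variance is then $1/2$, which is attained by averaging one adjacent pair. If the reports are exact, the best guaranteed variance is $\vartheta(C_m)/m$, where $\vartheta$ is the Lov\'asz number (see Appendix~\ref{app:props}). This equals $1/3$, $1/2$, and $1/\sqrt5$ for $m=3$, $4$, and $5$, respectively.

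Thus, bounds lose something with three or five vehicles and nothing with four. In fact, they lose nothing in any fusion problem on this four-vehicle ring. Our results show that this is fragile: any nonzero correlation between adjacent vehicles creates a loss in some fusion problem.

\subsection{State-of-the-art}

To our knowledge, the two information structures have not been compared quantitatively. The closest results come from matrix completion and semidefinite relaxation.
\begin{enumerate}
\item[(i)] Chordal graphs are exactly those on which every partial matrix that is positive semidefinite on cliques has a positive semidefinite completion \cite{GJSW}. See \cite{BSV} for an algebraic generalization. These results concern all partial matrices at once. Our question concerns only rank-one reductions of one given covariance.
\item[(ii)] The theta body of a graph is a polytope exactly when the graph is perfect \cite{GLS}. We show that this settles our question for uncorrelated errors. It does not apply to correlated errors.
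\item[(iii)] Lov\'asz asked for which varieties the first theta body is exact. Gouveia, Parrilo, and Thomas answered this for finite sets, through two-level polytopes \cite{GPT}. Our question is the dual form of this problem for a union of concentric ellipsoidal surfaces in coordinate subspaces.
\item[(iv)] Blekherman and Shu compute a trace-normalized distance between locally positive semidefinite and completable matrices \cite{BS}. Their graphs are built from chordal and series-parallel graphs, and the answer depends on the shortest chordless cycle. Shu gives bounds for further graph classes \cite{Shu}.
\end{enumerate}

\subsection{Contributions}

We consider linear fusion with reports on principal blocks of a common positive definite covariance. There are two main contributions.
\begin{enumerate}
\item[(a)] For sliding patterns, we prove a rigidity theorem that holds for arbitrary correlations (Theorem~\ref{th:rigid}). It yields a zero--one law and an exact characterization of losslessness for pairwise bounds on scalar errors. It also settles windows on a ring and triangulated closed surfaces.
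\item[(b)] For pairwise bounds on scalar errors over any connected graph, we determine the worst-case loss up to universal constants (Theorem~\ref{th:price}).
\end{enumerate}
We do not characterize losslessness for every pattern and covariance. In particular, for blocks of three or more coordinates, Theorem~\ref{th:rigid} gives necessary conditions only.

\subsection{Notation}

The symbol $\succeq$ denotes the Loewner order, $e_i$ is the $i$th coordinate vector, and $\ones$ is the vector of ones. A superscript $+$ denotes the pseudoinverse. A correlation matrix is a positive semidefinite matrix with unit diagonal. A bridge of a graph is an edge that lies on no cycle. A graph is chordal if it has no induced cycle of length at least four. It is perfect if every induced subgraph has chromatic number equal to its clique number.

\section{Problem Formulation}

We use the model of \cite{OCI}. An $n$-dimensional state is observed through a matrix $H$ of full column rank. The noise has covariance $R+CPC^\top$, where $R\succ0$ and $C$ are known and the $m\times m$ matrix $P$ is not. A gain $K$ and a matrix $B$ are \emph{conservative} for a set of matrices $P$ if $KH=I$ and
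\begin{equation}\label{eq:cons}
B\succeq K(R+CPC^\top)K^\top
\end{equation}
throughout that set.

A \emph{pattern} is a list of distinct nonempty \emph{blocks} $A_1,\dots,A_M$ that cover $\{1,\dots,m\}$. The matrix $W_b$ selects the coordinates in $A_b$, and $a_b\in\{0,1\}^m$ is the incidence vector of $A_b$. The graph $G$ of the pattern joins two coordinates when they share a block.

\begin{assumption}\label{ass}
There is $\Sigma\succ0$ such that the report on block $b$ is $X_b=W_b\Sigma W_b^\top$ for every $b$.
\end{assumption}

This assumption is in force throughout. It says that the reports could all be exact, which is needed for the comparison to make sense. The two readings of the reports give the admissible sets
\begin{align*}
\Pcal&:=\{P\succeq0: W_bPW_b^\top\preceq X_b\ \ \forall b\},\\
\Pcal_=&:=\{P\succeq0: W_bPW_b^\top= X_b\ \ \forall b\}.
\end{align*}
The first is that of OCI and the second that of PCI. Both contain $\Sigma$, so requiring $P\succ0$, as in \cite{OCI}, would not change \eqref{eq:cons}. The information matrix of block $b$ is $Y_b:=W_b^\top X_b^{-1}W_b$.

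The \emph{price} $\rho(\Sigma)$ is the least $t\ge1$ with the following property: for all $H$, $R$, and $C$, if $(K,B)$ is conservative for $\Pcal_=$, then $(K,tB)$ is conservative for $\Pcal$. The pattern is \emph{lossless at} $\Sigma$ if $\rho(\Sigma)=1$. In that case, the two design problems always have the same feasible set, and hence the same solutions under any optimality criterion.

\section{The Price of Knowing Only Bounds}

Section~\ref{sec:analysis} reduces the price to a comparison of two convex bodies, and Section~\ref{sec:known} records what known theorems then imply. Sections~\ref{sec:sliding} and~\ref{sec:size} contain the main results.

\subsection{Analysis of the Admissible Sets}\label{sec:analysis}

Define the compact, convex, symmetric sets
\begin{align*}
\Xcal&:=\{x\in\R^m: x^\top Y_bx\le1\ \ \forall b\},\\
\Xcal_=&:=\{x\in\R^m: xx^\top\preceq P\text{ for some }P\in\Pcal_=\}.
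\end{align*}
Note that $x\in\Xcal$ if and only if $xx^\top\in\Pcal$, so $\Xcal_=\subseteq\Xcal$.

\begin{lemma}\label{lem:price}
The price is $\rho(\Sigma)=\min\{t:\Xcal\subseteq\sqrt t\,\Xcal_=\}$. It is approached by fusion problems with $n=1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:price}.\end{proof}

Call a symmetric matrix \emph{completable} if some positive semidefinite matrix agrees with it on every block. By Lemma~\ref{lem:price}, losslessness means that $\Sigma-xx^\top$ is completable whenever its blocks are positive semidefinite.

\begin{remark}
The price is a property of the information and does not depend on the algorithm. The semidefinite program of \cite{OCI} returns a pair that is conservative for $\Pcal$, so our lower bounds apply to it. That program restricts attention to the Kahan family of ellipsoids, which may cause a further loss that is not studied here.
\end{remark}

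\subsection{What State-of-the-art Tools Give}\label{sec:known}

A pattern is \emph{conformal} if every clique of $G$ lies in a block. It is \emph{acyclic} if it is conformal and $G$ is chordal. The next two statements are short consequences of \cite{GJSW} and \cite{GLS}, respectively.

\begin{proposition}\label{prop:chordal}
An acyclic pattern is lossless at every $\Sigma$. For any other pattern, $\sup_\Sigma\rho(\Sigma)=\infty$.
\end{proposition}

\begin{proposition}\label{prop:perfect}
Suppose that every $X_b$ is diagonal. Then the pattern is lossless at $\Sigma$ if and only if it is conformal and $G$ is perfect.
\end{proposition}
\begin{proof}See Appendix~\ref{app:props} for both propositions.\end{proof}

These statements do not decide the case of a given correlated $\Sigma$ on a pattern with cycles. They leave open whether such a pattern can be lossless on an open set of covariances, and whether suitable correlations can make an odd ring lossless. It is also not enough to inspect one cycle, because the other bounds may exclude every vector $x$ that would expose a loss on it.

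\subsection{Sliding Patterns}\label{sec:sliding}

A pattern is \emph{$k$-sliding} if all blocks have $k$ elements and can be ordered so that each $A_b$ with $b\ge2$ shares $k-1$ elements with an earlier block $A_{\pi(b)}$. Examples are the edges of a connected graph, moving windows on a line or ring, and the faces of a connected triangulated surface.

\begin{theorem}\label{th:rigid}
Suppose that a $k$-sliding pattern is lossless at $\Sigma$. Then:
\begin{enumerate}
\item[(i)] The coordinates can be colored with $k$ colors so that every block contains each color once.
\item[(ii)] For every $\lambda\in\R^M$,
\begin{equation}\label{eq:rel}
\sum_{b=1}^M\lambda_ba_b=0\ \Longrightarrow\ \sum_{b=1}^M\lambda_bY_b=0.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:rigid}.\end{proof}

Condition (ii) says that information is additive over coordinates: there are matrices $Z_1,\dots,Z_m$ with $Y_b=\sum_{i\in A_b}Z_i$ for all $b$. This holds when the errors are uncorrelated, and also when the vectors $a_b$ are linearly independent. The following corollaries show how restrictive it is otherwise. They are proved in Appendix~\ref{app:cor}.

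\begin{corollary}[Zero--one law]\label{cor:01}
A $k$-sliding pattern has $M\ge m-k+1$ blocks. If equality holds, it is lossless at every $\Sigma$. Otherwise, the matrices $\Sigma$ at which it is lossless form a set of Lebesgue measure zero.
\end{corollary}

\begin{corollary}[Pairwise bounds]\label{cor:pair}
Let the blocks be the edges of a connected graph $G$. The pattern is lossless at $\Sigma$ if and only if $G$ is bipartite and $\Sigma_{ij}=0$ for every edge $ij$ that lies on a cycle.
\end{corollary}

\begin{corollary}[Surfaces]\label{cor:surf}
Let the blocks be the faces of a connected triangulated closed surface. The pattern is lossless at $\Sigma$ if and only if it is conformal, $G$ is perfect, and every $X_b$ is diagonal.
\end{corollary}

\begin{corollary}[Rings]\label{cor:ring}
Let $m>k\ge3$, and let the blocks be all $m$ windows of $k$ cyclically consecutive coordinates. Then $\rho(\Sigma)>1$ for every $\Sigma$.
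\end{corollary}

\begin{remark}
In the cooperative localization example of \cite{OCI}, each vehicle keeps a bound on its own scalar error jointly with those of its neighbors. On a line of vehicles, this pattern is acyclic and nothing is lost. On a ring of four or more vehicles, Corollary~\ref{cor:ring} with $k=3$ shows that some fusion problem incurs a loss, whatever the true covariance.
\end{remark}

\begin{example}
Take the ring of four vehicles with unit variances and edge correlations $\frac12,\frac12,\frac12,-\frac12$. Let $N$ be the corresponding signed adjacency matrix, whose eigenvalues are $\pm\sqrt2$. Take $\Sigma=I+N/2$ and $\Lambda=I-N/\sqrt2\succeq0$. Every $P\in\Pcal_=$ has $\tr(\Lambda P)=4-2\sqrt2$. The vector $x=\frac12[1\ {-1}\ 1\ {-1}]^\top$ lies in $\Xcal$ and has $x^\top\Lambda x=1+1/\sqrt2$. Hence $\rho(\Sigma)\ge(3+2\sqrt2)/4>1.45$.
\end{example}

\subsection{Size of the Price for Pairwise Bounds}\label{sec:size}

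Let the blocks be the edges of a connected graph $G$. Rescaling coordinates does not change the price, so we normalize the variances. For $0<\mu\le1$, define
\begin{equation*}
\rho(G,\mu):=\sup\{\rho(\Sigma):\Sigma_{ii}=1\ \forall i,\ \Sigma\succeq\mu I\}.
\end{equation*}
Two graph parameters govern this quantity. The first is $\bar\vartheta$, the Lov\'asz number of the complement of $G$. It lies between the clique number and the chromatic number of $G$. The second is
\begin{equation}\label{eq:delta}
\delta:=\max_{(V',E')}\frac{|E'|-|V'|+1}{|E'|},
\end{equation}
where the maximum is over connected subgraphs with at least one edge. Thus, $\delta$ is the largest fraction of edges that must be removed to turn a connected subgraph into a tree. The number $1/(1-\delta)$ is the fractional arboricity of $G$.

\begin{theorem}\label{th:price}
For every connected graph $G$ with at least one edge and every $0<\mu\le1$,
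\begin{equation*}
\max\left\{1,\frac{\bar\vartheta\,\delta^2}{81\,\mu}\right\}\le\rho(G,\mu)\le1+\frac{81\,\bar\vartheta\,\delta^2}{\mu}.
\end{equation*}
\end{theorem}
\begin{proof}See Appendix~\ref{app:size}.\end{proof}

\begin{example}
A tree has $\delta=0$ and price one. A ring of $m$ vehicles has $\delta=1/m$ and $2\le\bar\vartheta\le3$, so its worst-case price is of order $1+1/(\mu m^2)$. Any $3$-regular graph has $\delta>1/3$ and $2\le\bar\vartheta\le4$. Its worst-case price is of order $1/\mu$, however long its shortest cycle is. The absence of short cycles is therefore not enough to keep the price small.
\end{example}

\section{Conclusion}

Replacing exact covariance blocks by bounds is free in basic CI, but it has a price once the blocks overlap in cycles. Three conclusions were drawn. First, a sliding pattern can be lossless only if its information matrices are additive over coordinates, which fails for almost every covariance unless the pattern is acyclic. Second, for pairwise bounds on scalar errors, losslessness is decided by bipartiteness and the location of the correlated edges. Third, in that setting the worst-case price is of order $1+\bar\vartheta\delta^2/\mu$ on every connected graph.

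Two questions remain open. One is whether, for all $k$, a sliding pattern is lossless exactly when it is conformal, $G$ is perfect, and \eqref{eq:rel} holds. The other is whether the zero--one law extends to arbitrary patterns.

\appendices
\section{Proofs}

We use the following published results.
\begin{enumerate}
\item[(F1)] \cite{GJSW} Every partial symmetric matrix that is specified on the diagonal and edges of $G$, and is positive semidefinite on each clique, has a positive semidefinite completion if and only if $G$ is chordal.
\item[(F2)] \cite{GLS,LS} Let $\mathrm{TH}(G)$ be the set of $y$ for which some $Z\succeq yy^\top$ has $Z_{ii}=y_i$ for all $i$ and $Z_{ij}=0$ on edges. Its points satisfy $y\ge0$ and $\sum_{i\in Q}y_i\le1$ for each clique $Q$. It is a polytope if and only if $G$ is perfect, in which case these inequalities describe it. Also, $\vartheta(G)=\max_{y\in\mathrm{TH}(G)}\ones^\top y$.
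\item[(F3)] \cite{Lov} There is $Q\succeq0$ with diagonal $\bar\vartheta-1$ and entries $-1$ on the edges of $G$. There is $\Lambda\succeq0$, supported on the diagonal and edges of $G$, with $\tr\Lambda=1$ and $\ones^\top\Lambda\ones=\bar\vartheta$.
\end{enumerate}

Let $\Vcal_b:=\spn\{e_i:i\in A_b\}$. For $P\in\Pcal_=$, the definition of $Y_b$ gives
\begin{equation}\label{eq:inv}
Y_bPw=w\qquad\forall w\in\Vcal_b.
\end{equation}
In particular, $\dim P\Vcal_b=|A_b|$. We call block $b$ \emph{active} at $x$ if $x^\top Y_bx=1$. We claim that
\begin{equation}\label{eq:active}
P\in\Pcal_=,\ P\succeq xx^\top,\ b\text{ active at }x\ \Longrightarrow\ PY_bx=x.
\end{equation}
Indeed, $u=Y_bx$ satisfies $u^\top x=1$, and $u^\top Pu=1$ by \eqref{eq:inv}. So $u$ lies in the kernel of the positive semidefinite matrix $P-xx^\top$.

\subsection{Proof of Lemma~\ref{lem:price}}\label{app:price}

If $P\succeq0$ and $v^\top Pv>0$, then $x=Pv/\sqrt{v^\top Pv}$ satisfies $xx^\top\preceq P$ and $(v^\top x)^2=v^\top Pv$. Therefore,
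\begin{align*}
h(v)&:=\max_{P\in\Pcal}v^\top Pv=\max_{x\in\Xcal}(v^\top x)^2,\\
h_=(v)&:=\max_{P\in\Pcal_=}v^\top Pv=\max_{x\in\Xcal_=}(v^\top x)^2.
\end{align*}
Hence $\Xcal\subseteq\sqrt t\,\Xcal_=$ if and only if $h\le th_=$, which requires $t\ge1$.

Suppose that $h\le th_=$ and that $(K,B)$ is conservative for $\Pcal_=$. For any $w$, set $v=C^\top K^\top w$. Then
\begin{equation*}
w^\top KRK^\top w+h(v)\le t\big(w^\top KRK^\top w+h_=(v)\big)\le t\,w^\top Bw,
\end{equation*}
so $(K,tB)$ is conservative for $\Pcal$. Conversely, take $H=K=1$, $C=v^\top$, and $B=R+h_=(v)$. Letting $R\to0$ gives $h(v)\le\rho(\Sigma)h_=(v)$. \hfill$\square$

\subsection{Proof of Propositions~\ref{prop:chordal} and~\ref{prop:perfect}}\label{app:props}

\emph{Proposition~\ref{prop:chordal}.} If the pattern is acyclic and $x\in\Xcal$, then $\Sigma-xx^\top$ is completable by (F1), so $x\in\Xcal_=$.

Otherwise, there is a noncompletable $S$ with positive semidefinite blocks. If $G$ is not chordal, (F1) provides it. If a clique with incidence vector $q$ lies in no block, take $S=I-qq^\top/(\ones^\top q-\frac12)$.

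The completable matrices form a closed cone, because all diagonal entries are specified. For large $t$, the matrix $S+tI$ belongs to this cone. Raise the diagonal entries of $S$ one at a time. This produces a matrix $S'$ with positive semidefinite blocks, an index $i$, and a least $\tau>0$ such that $S'+\tau e_ie_i^\top$ is completable. Let $\Sigma_0\succeq0$ be a completion.

For $\Sigma=\Sigma_0+\eta I$ with $\eta>0$, the vector $\sqrt\tau e_i$ lies in $\Xcal$. Suppose that $\rho(\Sigma)\le t$ for all $\eta$. Letting $\eta\to0$ shows that $S'+\tau(1-1/t)e_ie_i^\top$ is completable, which contradicts the minimality of $\tau$.

\emph{Proposition~\ref{prop:perfect}.} Rescale so that $X_b=I$. Let $y_i=x_i^2$ and $D=\diag(x)$. Then $x\in\Xcal$ if and only if $a_b^\top y\le1$ for all $b$.

Moreover, $x\in\Xcal_=$ if and only if $y\in\mathrm{TH}(G)$. In one direction, take $Z=DPD$. In the other, take $P=D^+ZD^++I-DD^+$. By symmetry and convexity, this also gives the value $\max\{c^2:c\ones\in\Xcal_=\}=\vartheta(C_m)/m$ in Section~\ref{sec:example}.

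Thus, losslessness means that $\mathrm{TH}(G)=\{y\ge0:a_b^\top y\le1\ \forall b\}$. By (F2), this holds for a conformal pattern with perfect graph, and it implies that $G$ is perfect. It also implies conformality. Indeed, if a clique with incidence vector $q$ lies in no block, then $q/(\ones^\top q-1)$ satisfies the block inequalities and violates the clique inequality. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:rigid}}\label{app:rigid}

The proof relies on two lemmas. The first lowers the rank of a completion by optimizing in a chosen direction, a device familiar from low-rank completion \cite{LV}. Here, the optimization is over $\Xcal$, and losslessness supplies the next completion.

\begin{lemma}\label{lem:rank}
If a $k$-sliding pattern is lossless at $\Sigma$, then $\Pcal_=$ contains a matrix of rank $k$.
\end{lemma}
\begin{proof}
Let $L_j=\Vcal_1+\dots+\Vcal_j$. We show by induction on $j$ that some $P\in\Pcal_=$ satisfies $PL_j=P\Vcal_1$. The case $j=1$ is trivial, and $j=M$ is the claim.

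Given such a matrix for some $j<M$, let $\mathcal Q$ be the convex set of members of $\Pcal_=$ that define the same bilinear form on $L_j$. This form has rank $k$, so every member of $\mathcal Q$ satisfies the induction hypothesis. Choose $P\in\mathcal Q$ of maximal rank. By considering midpoints,
\begin{equation}\label{eq:ker}
\ker P\subseteq\ker P'\qquad\forall P'\in\mathcal Q.
\end{equation}
Let $\mathcal A=\{b:P\Vcal_b=P\Vcal_1\}$, which contains $1,\dots,j$. Let $L=\sum_{b\in\mathcal A}\Vcal_b$, so that $L\subseteq\Vcal_1+\ker P$.

First, we choose a starting point. Take $u_1\in\Vcal_1$ with $u_1^\top Pu_1=1$ such that $x^0=Pu_1$ lies in none of the subspaces
\begin{equation*}
P\Vcal_b\ \ (b\notin\mathcal A),\qquad P(\Vcal_b\cap\Vcal_c)\ \ (b\ne c).
\end{equation*}
This is possible because each of them meets $P\Vcal_1$ in a proper subspace. We have $x^0x^{0\top}\preceq P$, so $x^0\in\Xcal$. By \eqref{eq:active}, no block outside $\mathcal A$ is active at $x^0$. For $b\in\mathcal A$, write $x^0=Pu_b$ with $u_b\in\Vcal_b$. Then $Y_bx^0=u_b$ by \eqref{eq:inv}. Block $b$ is active, since $x^{0\top}u_b=u_1^\top Pu_b=1$.

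Second, we move to an extreme position. Let $y$ be the coordinate vector of the single element of $A_{j+1}\setminus A_{\pi(j+1)}$, so that $L_{j+1}=L_j+\R y$. Let $x$ maximize $y^\top x$ over the compact set $\Xcal\cap(x^0+L^\perp)$. On this set, $Y_bx=u_b$ and $b$ is active for every $b\in\mathcal A$. The other constraints hold strictly at $x^0$, so Slater's condition applies and gives
\begin{equation}\label{eq:kkt}
y=l+\sum_{b\notin\mathcal A}\nu_bY_bx,\qquad l\in L,
\end{equation}
where $\nu_b=0$ unless $b$ is active at $x$. By losslessness, there is $P'\in\Pcal_=$ with $P'\succeq xx^\top$.

Third, we show that $P'\in\mathcal Q$. By \eqref{eq:active}, $P'u_b=x$ for all $b\in\mathcal A$. Hence both $P$ and $P'$ annihilate $N=\spn\{u_b-u_1:b\le j\}$. For $2\le b\le j$, the choice of $x^0$ gives $u_b\notin\Vcal_{\pi(b)}$, so
\begin{equation*}
\Vcal_b=(\Vcal_b\cap\Vcal_{\pi(b)})+\R u_b.
\end{equation*}
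It follows by induction on $b$ that $L_j=\Vcal_1+N$. The two forms agree on $\Vcal_1$, so they agree on $L_j$.

Finally, \eqref{eq:ker} gives $P'L\subseteq P'\Vcal_1$. By \eqref{eq:kkt} and \eqref{eq:active},
\begin{equation*}
P'y=P'l+\Big(\sum_{b\notin\mathcal A}\nu_b\Big)P'u_1\in P'\Vcal_1.
\end{equation*}
Therefore, $P'L_{j+1}=P'\Vcal_1$.
\end{proof}

The second lemma is a local version of the two-level property that \cite{GPT} establishes for finite sets.

\begin{lemma}\label{lem:two}
Suppose that a pattern is lossless at $\Sigma$ and that every block is active at $x$. Then the subspace
\begin{equation*}
\Fcal(x):=\{(g^\top Y_bx)_{b=1}^M:g\in\R^m\}\subseteq\R^M
\end{equation*}
is spanned by vectors in $\{0,1\}^M$.
\end{lemma}
\begin{proof}
Let $u_b=Y_bx$ and $U=\spn\{u_1,\dots,u_M\}$. Taking $g=x$ shows that $\ones\in\Fcal(x)$. Hence $\Fcal(x)$ is spanned by the extreme rays of the pointed polyhedral cone $\Fcal(x)\cap\R^M_{\ge0}$. Let $f$, with $f_b=g^\top u_b$, generate such a ray. By extremality, the vectors $u_b$ with $f_b=0$ span the hyperplane $U\cap g^\perp$ of $U$.

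Set $c=\max_bg^\top Y_bg$ and $x_t=(x-tg)/\sqrt{1+ct^2}$ for $t>0$. Since $f\ge0$, we have $x_t\in\Xcal$. By losslessness, there is $P_t\in\Pcal_=$ with $P_t\succeq x_tx_t^\top$. By \eqref{eq:inv}, $u_b^\top P_tu_b=1$, and so
\begin{equation*}
u_b^\top(P_t-x_tx_t^\top)u_b=1-\frac{(1-tf_b)^2}{1+ct^2}=2tf_b+O(t^2).
\end{equation*}
The positive semidefinite forms $(P_t-x_tx_t^\top)/(2t)$ are thus bounded on $U$ as $t\to0$. A subsequence converges to a positive semidefinite quadratic form $q$ on $U$ with $q(u_b)=f_b$.

This form vanishes on $U\cap g^\perp$, so $q(u)=\gamma(g^\top u)^2$ for some $\gamma$. Then $f_b=\gamma f_b^2$ for all $b$. Hence $\gamma>0$ and $\gamma f\in\{0,1\}^M$.
\end{proof}

We now prove the theorem. Call $\Phi\in\R^{k\times m}$ a \emph{folding} if $\Phi^\top\Phi\in\Pcal_=$. One exists by Lemma~\ref{lem:rank}. Given a folding, define
\begin{equation*}
E_b:=Y_b\Phi^\top=W_b^\top(\Phi W_b^\top)^{-1}.
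\end{equation*}
Then $\Phi E_b=I$, and $E_b\Phi w=w$ for all $w\in\Vcal_b$.

\emph{Step 1: the matrices $E_b$ span a space of dimension at most $m-k+1$.} For a unit vector $u\in\R^k$, every block is active at $x=\Phi^\top u$, and $Y_bx=E_bu$. By Lemma~\ref{lem:two}, only finitely many subspaces occur as $\Fcal(\Phi^\top u)$. For each such subspace $\Fcal$, the set
\begin{equation*}
\{u\in\R^k:(g^\top E_bu)_b\in\Fcal\ \ \forall g\in\R^m\}
\end{equation*}
is a linear subspace. These finitely many subspaces cover $\R^k$, so one of them equals $\R^k$.

Hence there is a unit vector $u^*$ such that $\Fcal(\Phi^\top u^*)$ contains every entry of $E_b$, regarded as a function of $b$. It follows that
\begin{equation*}
\dim\spn\{E_b\}\le\dim\Fcal(\Phi^\top u^*)=\dim\spn\{E_bu^*\}.
\end{equation*}
The vectors $E_bu^*$ all lie in the preimage of $\R u^*$ under $\Phi$, which has dimension $m-k+1$.

\emph{Step 2: the $E_b$ and the $a_b$ satisfy the same linear relations.} For each coordinate $j\notin A_1$, let $b(j)$ be the first block that contains it. This block arises from $A_{\pi(b(j))}$ by replacing one coordinate $p(j)$ with $j$. The parent map $p$ defines a forest of $k$ trees, rooted at the elements of $A_1$. The $m-k+1$ vectors
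\begin{equation}\label{eq:basis}
a_1,\qquad e_j-e_{p(j)}=a_{b(j)}-a_{\pi(b(j))}\quad(j\notin A_1)
\end{equation}
are linearly independent.

The linear map that takes $E$ to the diagonal of $E\Phi$ sends $E_b$ to $a_b$. By Step 1, it is an isomorphism from $\spn\{E_b\}$ onto $\spn\{a_b\}$, and \eqref{eq:basis} is a basis of the latter. In particular, for every folding $\Phi$,
\begin{equation}\label{eq:fold}
\sum_b\lambda_ba_b=0\ \Longrightarrow\ \Big(\sum_b\lambda_bY_b\Big)\Phi^\top=0.
\end{equation}

\emph{Step 3: the coloring.} Expand $a_b$ in the basis \eqref{eq:basis}. Summing all entries shows that the coefficient of $a_1$ is one, so
\begin{equation*}
a_b=a_1+\sum_{j\notin A_1}t_{bj}(e_j-e_{p(j)}).
\end{equation*}
Summing the entries over one tree shows that $A_b$ meets that tree exactly once. Using the trees as colors proves (i). Summing over $j$ and its descendants shows that $t_{bj}\in\{0,1\}$.

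\emph{Step 4: further foldings.} The matrices $E_{b(j)}$ and $E_{\pi(b(j))}$ agree on the hyperplane $\Phi(\Vcal_{b(j)}\cap\Vcal_{\pi(b(j))})$ of $\R^k$. Their difference is therefore $d_jn_j^\top$, where $n_j$ is a unit vector and $\Phi d_j=0$. By Step 2,
\begin{equation*}
E_b=E_1+\sum_{j\notin A_1}t_{bj}\,d_jn_j^\top.
\end{equation*}
The vector $d_j$ has a nonzero $j$th entry, and its other nonzero entries are at coordinates that appear in earlier blocks. So the $d_j$ form a basis of $\ker\Phi$, which is complementary to $\Vcal_1$.

Let $g_j\perp\Vcal_1$ satisfy $g_j^\top d_j=1$ and $g_j^\top d_l=0$ for $l\ne j$. Define $\Phi_j:=\Phi-2n_jg_j^\top$. Then
\begin{equation*}
\Phi_jE_b=I-2t_{bj}n_jn_j^\top.
\end{equation*}
This matrix is orthogonal because $t_{bj}\in\{0,1\}$. For $w\in\Vcal_b$, we get $\|\Phi_jw\|=\|\Phi_jE_b\Phi w\|=\|\Phi w\|$. Hence $\Phi_j$ is also a folding.

Let $\sum_b\lambda_ba_b=0$. Applying \eqref{eq:fold} to $\Phi$ and to each $\Phi_j$ shows that $\sum_b\lambda_bY_b$ annihilates the columns of $\Phi^\top$ and every $g_j$. These vectors span $\R^m$, which proves (ii). \hfill$\square$

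\subsection{Proof of Corollaries~\ref{cor:01}--\ref{cor:ring}}\label{app:cor}

\emph{Corollary~\ref{cor:01}.} Each block after the first adds at most one new coordinate, so $M\ge m-k+1$. If equality holds, each adds exactly one, and the earlier neighbors of that coordinate lie in a single earlier block. The pattern is then acyclic, and Proposition~\ref{prop:chordal} applies.

Let $M>m-k+1$. If no coloring as in Theorem~\ref{th:rigid}(i) exists, the pattern is never lossless. If one exists, all $a_b$ lie in the space of vectors with equal sums on the $k$ colors, which has dimension $m-k+1$. So $\sum_b\lambda_ba_b=0$ for some $\lambda$ with $\lambda_c\neq0$ for some $c$.

The function $\Sigma\mapsto\sum_b\lambda_bY_b$ is rational. It is not identically zero: for $\Sigma=I-sa_ca_c^\top$ and $s\uparrow1/k$, the matrix $Y_c$ is unbounded while all other $Y_b$ stay bounded. Its zero set thus has measure zero, and by \eqref{eq:rel} it contains every $\Sigma$ at which the pattern is lossless.

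\emph{Corollary~\ref{cor:pair}.} Suppose that the pattern is lossless. By Theorem~\ref{th:rigid}(i), $G$ is bipartite. If an edge $ij$ lies on a cycle, alternating signs on that even cycle give $\sum_b\lambda_ba_b=0$. Only the block $\{i,j\}$ contributes to entry $(i,j)$ of $\sum_b\lambda_bY_b$. By \eqref{eq:rel}, its information matrix is diagonal, so $\Sigma_{ij}=0$.

Conversely, let $x\in\Xcal$. Split $G$ into its bridges and its maximal $2$-connected subgraphs. On a bridge, $\Sigma-xx^\top$ is already positive semidefinite. On every other piece, it is completable by Proposition~\ref{prop:perfect}, because bipartite graphs are perfect and have no triangles. Filling in each piece gives a chordal graph whose maximal cliques are the pieces. By (F1), $\Sigma-xx^\top$ is completable.

\emph{Corollary~\ref{cor:surf}.} Suppose that the pattern is lossless. The faces around a vertex $v$ form a cycle, which is even by Theorem~\ref{th:rigid}(i). Alternating signs on these faces give $\sum_b\lambda_ba_b=0$. For a face $A_b=\{v,i,j\}$, no other face around $v$ contains both $i$ and $j$. Hence $(Y_b)_{ij}=0$ by \eqref{eq:rel}. Since $v$ is arbitrary, every $X_b$ is diagonal. Proposition~\ref{prop:perfect} now gives both directions.

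\emph{Corollary~\ref{cor:ring}.} Suppose that the pattern is lossless. Work modulo $m$, with $A_b=\{b,\dots,b+k-1\}$. In the coloring of Theorem~\ref{th:rigid}(i), coordinates $i$ and $i+k$ have the same color. The coloring therefore has period $\gcd(k,m)$, which forces $m=rk$ for an integer $r\ge2$.

For each residue $s$, the windows with $b\equiv s\pmod k$ partition the ring. By \eqref{eq:rel}, the sum of their matrices $Y_b$ does not depend on $s$. Any two distinct coordinates of a window are separated by one of these partitions. Hence the common sum is diagonal, and so is every $X_b$. By Proposition~\ref{prop:perfect}, the pattern is conformal and $G$ is perfect.

If $r=2$, the clique $\{0,k-1,k+1\}$ lies in no window, which is a contradiction. If $r\ge3$, let $\ell=2r-1$ and consider the points $\lfloor im/\ell\rfloor$ for $0\le i<\ell$. Each gap between consecutive points is at most $\lceil m/\ell\rceil\le k-1$, because $m/\ell\le3k/5\le k-1$. Any two consecutive gaps sum to at least $\lfloor2m/\ell\rfloor\ge k$. These points induce an odd cycle of length $\ell\ge5$, so $G$ is not perfect. \hfill$\square$

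\subsection{Proof of Theorem~\ref{th:price}}\label{app:size}

Let $E$ be the edge set of $G$. Let $\mathcal E\subseteq\R^E$ be the compact convex set of edge entries of correlation matrices, and let $r$ be the largest number with $[-r,r]^E\subseteq\mathcal E$. The first bound in the next lemma spreads an angular error along a long path; compare the results on cycles in \cite{BS,Shu}. The second uses the random hyperplane of \cite{GW}.

\begin{lemma}\label{lem:r}
If $\delta\le1/9$, then $r\ge\cos(3\pi\delta)$. For every $\delta$, we have $r\le\cos(\pi\delta/8)$.
\end{lemma}
\begin{proof}
Consider a connected subgraph $(V',E')$ of minimum degree at least two, and let $c=|E'|-|V'|+1\geq1$. Its edges split into \emph{threads}, which are paths or cycles whose interior vertices have degree two. At most $3c$ threads are needed. If the subgraph is a cycle, one suffices. Otherwise, suppressing the vertices of degree two leaves a multigraph of minimum degree at least three. If it has $N$ edges, then it has at most $2N/3$ vertices, so $c\ge N/3$.

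For the first bound, fix $\sigma\in\{\pm1\}^E$. We show by induction that every subgraph admits angles $\psi_i$ with
\begin{equation*}
\sigma_{ij}\cos(\psi_i-\psi_j)\ge\cos(3\pi\delta)
\end{equation*}
on all its edges. A vertex of degree at most one can be removed and then restored with no error. If there is no such vertex, take a component. By \eqref{eq:delta}, it has at least $c/\delta$ edges, so some thread has length $\ell\ge1/(3\delta)$.

Delete the edges and interior vertices of this thread, and apply the induction hypothesis. Along the thread, the signs prescribe increments of $0$ or $\pi$. The total mismatch with the angles at its ends is at most $\pi$ in absolute value, modulo $2\pi$. Spreading it evenly changes each increment by at most $\pi/\ell\le3\pi\delta$. This completes the induction.

The matrix with entries $\cos(\psi_i-\psi_j)$ is a correlation matrix. Choosing $\sigma$ as the signs of $w\in\R^E$ shows that the support function of $\mathcal E$ at $w$ is at least $\cos(3\pi\delta)\|w\|_1$. Hence $r\ge\cos(3\pi\delta)$.

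For the second bound, we may assume that $\delta>0$. Let $(V',E')$ attain \eqref{eq:delta}. It has minimum degree at least two, since removing a leaf would increase the ratio. Identify two signings of $E'$ if they differ by a switching $\sigma_{ij}\mapsto z_i\sigma_{ij}z_j$ with $z\in\{\pm1\}^{V'}$. There are $2^c$ classes.

The class of a signing is determined by the set of threads with an odd number of negative edges. So the number of classes that contain a signing with at most $c/8$ negative edges is at most
\begin{equation*}
\sum_{i\le c/8}\binom{3c}{i}\le(24e)^{c/8}<2^c.
\end{equation*}
Hence there is $\sigma$ such that, for every $z$, more than $c/8$ edges of $E'$ have $z_iz_j\ne\sigma_{ij}$.

By the definition of $r$, there are unit vectors with inner products $r\sigma_{ij}$ on $E'$. Let $z$ record their sides of a uniformly random hyperplane through the origin. Each edge has $z_iz_j\ne\sigma_{ij}$ with probability $\arccos(r)/\pi$. Therefore, $\arccos(r)/\pi\ge c/(8|E'|)=\delta/8$.
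\end{proof}

\emph{Upper bound.} Let $\Sigma\succeq\mu I$ have unit diagonal, and let $x\in\Xcal$, so that $|x_i|\le1$.

First, suppose that $\delta>1/9$. With $D=\diag(x)$ and $Q$ from (F3), set
\begin{equation*}
P_0=(DQD+xx^\top)/\bar\vartheta+I-D^2.
\end{equation*}
This matrix has unit diagonal, vanishes on edges, and satisfies $P_0\succeq xx^\top/\bar\vartheta$. Thus, $\Sigma-\mu I+\mu P_0$ lies in $\Pcal_=$ and dominates $(\mu/\bar\vartheta)xx^\top$. By Lemma~\ref{lem:price}, $\rho(\Sigma)\le\bar\vartheta/\mu\le81\bar\vartheta\delta^2/\mu$.

Second, suppose that $\delta\le1/9$. By Lemma~\ref{lem:r}, $r\ge1/2$, and $\epsilon:=1/r-1\le9\pi^2\delta^2$. Let $D$ now be diagonal with $D_{ii}=\sqrt{1-x_i^2}$. Since $x\in\Xcal$, on each edge we can write $\Sigma_{ij}-x_ix_j=s_{ij}D_{ii}D_{jj}$ with $|s_{ij}|\le1$. Take a correlation matrix $T$ with $T_{ij}=rs_{ij}$ on edges, and set
\begin{equation*}
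P_0=DTD/r+\epsilon(I-D^2)+xx^\top\succeq xx^\top.
\end{equation*}
This matrix agrees with $\Sigma+\epsilon I$ on the diagonal and edges. Hence
\begin{equation*}
\frac{\mu P_0+\epsilon(\Sigma-\mu I)}{\mu+\epsilon}
\end{equation*}
lies in $\Pcal_=$ and dominates $\mu xx^\top/(\mu+\epsilon)$. Since $\bar\vartheta\ge2$, we obtain $\rho(\Sigma)\le1+\epsilon/\mu\le1+45\bar\vartheta\delta^2/\mu$.

\emph{Lower bound.} Let $\Sigma_0$ be a correlation matrix whose edge entries have absolute value at most $s\le1$. Let $\Lambda\succeq0$ be supported on the diagonal and edges, with $\tr\Lambda=1$ and $\tr(\Lambda\Sigma_0)=0$. Take $\Sigma=\mu I+(1-\mu)\Sigma_0$.

Every $P\in\Pcal_=$ has $\tr(\Lambda P)=\mu$, so $x^\top\Lambda x\le\mu$ on $\Xcal_=$. Also, $X_b\succeq(1-s)I_2$, so $\sqrt{(1-s)/2}\,z\in\Xcal$ for every $z\in\{\pm1\}^m$. By Lemma~\ref{lem:price},
\begin{equation}\label{eq:low}
\rho(G,\mu)\ge\frac{1-s}{2\mu}\max_{z\in\{\pm1\}^m}z^\top\Lambda z.
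\end{equation}

If $\bar\vartheta\ge3$, take $Q$ and $\Lambda$ from (F3), with $\Sigma_0=Q/(\bar\vartheta-1)$ and $s=1/2$. Here $\tr(\Lambda Q)=\bar\vartheta-\ones^\top\Lambda\ones=0$, as required. With $z=\ones$, \eqref{eq:low} gives $\rho(G,\mu)\ge\bar\vartheta/(4\mu)$. This suffices because $\delta\le1$.

If $\bar\vartheta<3$, take a point of $[-r,r]^E$ on the boundary of $\mathcal E$, and complete it to a correlation matrix $\Sigma_0$. Its diagonal and edge entries lie on the boundary of the cone of completable data. A supporting hyperplane gives a nonzero $\Lambda$, supported on the diagonal and edges, with $\tr(\Lambda\Sigma_0)=0$ and $\tr(\Lambda P)\ge0$ for all $P\succeq0$. So $\Lambda\succeq0$, and we scale it to unit trace.

The average of $z^\top\Lambda z$ over all sign vectors is one. By \eqref{eq:low} with $s=r$, Lemma~\ref{lem:r}, and the concavity of the sine,
\begin{equation*}
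\rho(G,\mu)\ge\frac{\sin^2(\pi\delta/16)}{\mu}\ge\frac{\delta^2\sin^2(\pi/16)}{\mu}\ge\frac{\delta^2}{27\mu}\ge\frac{\bar\vartheta\delta^2}{81\mu}.
\end{equation*}
Finally, $\rho(G,\mu)\ge1$ by definition. \hfill$\square$

\end{document}
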